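# A Short Proof of Strong Convergence for the Split Variational Inclusion Problem and the Common Fixed Point Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boonyasri, Suantai and Charoensawan studied a Halpern-type algorithm for solving a split variational inclusion problem over the common fixed points of finitely many quasi-nonexpansive mappings. Assuming solvability, demiclosedness and certain conditions on the parameters, they proved strong convergence to the solution nearest to the anchor. We give a short, self-contained proof of their theorem under the same hypotheses. It consists of one recursive inequality and one weak compactness argument, with no preliminary proof of boundedness, no division into cases and no lemma of Maingé type. The proof also allows their positive lower bounds on the parameters to be weakened.

**Keywords:** split variational inclusion problem; common fixed point problem; quasi-nonexpansive mapping; Halpern iteration; strong convergence.

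**2020 Mathematics Subject Classification:** 47H05; 47H09; 47J25.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator with adjoint $A^*$. For mappings $T_1,\dots,T_N:H_1\to H_1$, the *common fixed point problem* asks for a point

$$x\in\bigcap_{i=1}^N Fix(T_i). \tag{1.1}$$

For maximal monotone mappings $B_1$ on $H_1$ and $B_2$ on $H_2$, the *split variational inclusion problem* asks for $x\in H_1$ with

$$0\in B_1x\quad\text{and}\quad 0\in B_2(Ax). \tag{1.2}$$

When $B_1,B_2$ are normal cone operators, (1.2) becomes the split feasibility problem of Censor and Elfving [1].

Moudafi [2] and Byrne, Censor, Gibali and Reich [3] approached (1.2) by iterating mappings of the form $J_\beta^{B_1}[I-\rho A^*(I-J_\beta^{B_2})A]$, where $J_\beta^B=(I+\beta B)^{-1}$. Strongly convergent versions, which add an anchor $u$ in the manner of Halpern [4], appear in [3] and in Chuang [5].

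In 2018, Boonyasri, Suantai and Charoensawan [6] treated (1.1) and (1.2) together by the algorithm

$$x_{n+1}=a_nu+\sum_{i=1}^N b_{n,i}T_ix_n+c_nJ_{\beta_n}^{B_1}\big[x_n-\rho_nA^*(I-J_{\beta_n}^{B_2})Ax_n\big]. \tag{1.3}$$

Their result is Theorem 3.1 below. Its original proof first bounds the iterates. It then treats two cases, according to whether the distance to the expected limit is eventually nonincreasing, using lemmas of Xu [7] and Maingé [8].

General theory offers a shorter route. One writes the algorithm as $x_{n+1}=a_nu+(1-a_n)U_nx_n$, verifies that $\{U_n\}$ is a strongly quasi-nonexpansive sequence with a demiclosedness property, and applies a theorem such as that of Aoyama, Kimura and Kohsaka [9]. Aoyama [10] does this for a convex combination of two mappings. The convergence argument then lies inside the general theorem. The shortest proof of such a theorem that we know is due to Khatibzadeh and Mohebbi [11, Theorem 2.3]. It still begins with boundedness, and it relies on the subsequence lemma of Saejung and Yotkaew [12], which takes over the role of the two cases. A recent finite-dimensional treatment by Barros, Guigues, Behling and Santos [13] also uses a separate lemma on nonmonotone real sequences.

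In this note, we prove the theorem of [6] directly. We expand the convex combination (1.3) about the new iterate $x_{n+1}$, treating the anchor like the other points. If $\bar x$ is the solution nearest to $u$, this gives

$$\|x_{n+1}-\bar x\|^2\le(1-a_n)\|x_n-\bar x\|^2+a_n\big(\|u-\bar x\|^2-q_n\big),$$

where $q_n=\|u-x_{n+1}\|^2+R_n/a_n$ and $R_n$ is a weighted sum of squared residuals. Both terms of $q_n$ are nonnegative. An upper bound on $q_n$ along a subsequence therefore supplies a weak cluster point, makes that point a solution, and bounds its distance from $u$, all at once. Hence $\liminf q_n\ge\|u-\bar x\|^2$, and convergence follows.

Two ideas used here come from earlier work. Comparing distances to the anchor, instead of inner products, is customary in Hadamard spaces; see [11]. Dividing the residual by $a_n$ to avoid cases is a device that we recall from work of Yao and coauthors on split problems, such as [14] (this attribution is from memory and may not be the earliest). Our contribution is to combine them in the single nonnegative quantity $q_n$. This removes the boundedness step, the subsequence lemma and the analysis of the mappings $U_n$.

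## 2 Preliminaries

In this section $H$ is a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_Cu$ for the unique point of a set $C$ nearest to $u$. We use the basic facts that bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, bounded linear operators preserve weak convergence, and the norm is weakly lower semicontinuous.

If $v=\sum_jt_jv_j$ is a finite convex combination and $p\in H$, then

$$\|v-p\|^2=\sum_jt_j\big(\|v_j-p\|^2-\|v_j-v\|^2\big). \tag{2.1}$$

This is the classical variance identity. To check it, expand $\|(v_j-v)+(v-p)\|^2$ and use $\sum_jt_j(v_j-v)=0$.

**Definition 2.1.** Let $T:H\to H$, $Fix(T)=\{x:Tx=x\}$ and $B:H\to2^H$.

(i) $T$ is *quasi-nonexpansive* if it has a fixed point and $\|Tx-p\|\le\|x-p\|$ whenever $x\in H$ and $p\in Fix(T)$.

(ii) $I-T$ is *demiclosed at the origin* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$.

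(iii) $B$ is *monotone* if $\langle g-h,x-y\rangle\ge0$ whenever $g\in Bx$ and $h\in By$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying monotonicity.

For maximal monotone $B$ and $\beta>0$, Minty's theorem [15] says that $J_\beta^B=(I+\beta B)^{-1}$ is single-valued and defined on all of $H$. We need this only for (1.3) to make sense. Our one lemma is standard.

**Lemma 2.2.** *Let $B$ be maximal monotone. If $g_n\in Bz_n$, $g_n\to0$ and $z_n\rightharpoonup z$, then $0\in Bz$.*

*Proof.* Whenever $h\in By$, we have $0\le\langle h-g_n,y-z_n\rangle\to\langle h,y-z\rangle$. By maximality, $(z,0)$ belongs to the graph of $B$. □

## 3 Main Results

**Theorem 3.1** ([6, Theorem 3.1])**.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $B_1:H_1\to2^{H_1}$ and $B_2:H_2\to2^{H_2}$ be maximal monotone, and let $T_1,\dots,T_N:H_1\to H_1$ be quasi-nonexpansive. Suppose that*

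$$\Omega:=\Big\{x\in\bigcap_{i=1}^NFix(T_i):0\in B_1x,\ 0\in B_2(Ax)\Big\}\ne\emptyset.$$

*For each $n$, take $a_n\in(0,1)$ and $b_{n,i},c_n\in[0,1]$ with $a_n+\sum_{i=1}^Nb_{n,i}+c_n=1$, together with $\beta_n>0$ and $0<\rho_n<\frac2{\|A\|^2+1}$. Assume that:*

(i) *$a_n\to0$ and $\sum_{n=1}^\infty a_n=\infty$;*

(ii) *each of $\{\rho_n\},\{c_n\},\{\beta_n\},\{b_{n,1}\},\dots,\{b_{n,N}\}$ has a positive lower limit;*

(iii) *each $I-T_i$ is demiclosed at the origin.*

*Then, for any $x_1,u\in H_1$, the sequence (1.3) converges strongly to $P_\Omega u$.*

*Proof.* By (iii) and Lemma 2.2 with $g_n=0$, the set $\Omega$ is weakly sequentially closed. So it contains a point nearest to $u$, namely a weak cluster point of a minimizing sequence. Let $\bar x$ be any nearest point and put $d=\|u-\bar x\|$. We show that $x_n\to\bar x$, which also shows that $\bar x$ is unique.

**Step 1: the recursive inequality.** Put

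$$w_n=(I-J_{\beta_n}^{B_2})Ax_n,\qquad y_n=J_{\beta_n}^{B_1}(x_n-\rho_nA^*w_n),\qquad e_n=x_n-\rho_nA^*w_n-y_n.$$

By the definition of the resolvent,

$$e_n/\beta_n\in B_1y_n,\qquad w_n/\beta_n\in B_2(Ax_n-w_n). \tag{3.1}$$

Since $0\in B_1\bar x$ and $0\in B_2(A\bar x)$, monotonicity gives $\langle e_n,y_n-\bar x\rangle\ge0$ and $\langle w_n,Ax_n-A\bar x\rangle\ge\|w_n\|^2$. As $2-\rho_n\|A\|^2>\rho_n$, it follows that

$$\begin{aligned}
\|y_n-\bar x\|^2+\|e_n\|^2&\le\|y_n-\bar x+e_n\|^2=\|x_n-\bar x-\rho_nA^*w_n\|^2\\
&\le\|x_n-\bar x\|^2-\rho_n(2-\rho_n\|A\|^2)\|w_n\|^2\\
&\le\|x_n-\bar x\|^2-\rho_n^2\|w_n\|^2.
\end{aligned}\tag{3.2}$$

Define $q_n=\|u-x_{n+1}\|^2+R_n/a_n$, where

$$R_n=\sum_{i=1}^Nb_{n,i}\|T_ix_n-x_{n+1}\|^2+c_n\big(\|y_n-x_{n+1}\|^2+\|e_n\|^2+\rho_n^2\|w_n\|^2\big).$$

Apply (2.1) to $x_{n+1}=a_nu+\sum_ib_{n,i}T_ix_n+c_ny_n$, and then use (3.2) and $\|T_ix_n-\bar x\|\le\|x_n-\bar x\|$:

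$$\begin{aligned}
\|x_{n+1}-\bar x\|^2&=a_n\big(d^2-\|u-x_{n+1}\|^2\big)+c_n\big(\|y_n-\bar x\|^2-\|y_n-x_{n+1}\|^2\big)\\
&\quad+\sum_{i=1}^Nb_{n,i}\big(\|T_ix_n-\bar x\|^2-\|T_ix_n-x_{n+1}\|^2\big)\\
&\le(1-a_n)\|x_n-\bar x\|^2+a_n(d^2-q_n).
\end{aligned}\tag{3.3}$$

**Step 2: for each $\varepsilon>0$, we have $q_n>d^2-\varepsilon$ for all large $n$.** Otherwise $q_n\le d^2-\varepsilon$ along a subsequence, and along it

$$\|u-x_{n+1}\|^2\le d^2-\varepsilon\qquad\text{and}\qquad R_n\le d^2a_n. \tag{3.4}$$

By the first inequality, we may pass to a further subsequence on which $x_{n+1}\rightharpoonup z$ with $\|u-z\|<d$. All limits in this step are taken along these indices $n$. The second inequality, together with $a_n\to0$ and (ii), shows that

$$T_ix_n-x_{n+1},\quad y_n-x_{n+1},\quad e_n,\quad w_n,\quad e_n/\beta_n,\quad w_n/\beta_n\quad\text{all tend strongly to }0. \tag{3.5}$$

Then also $x_n-y_n=e_n+\rho_nA^*w_n\to0$. Consequently

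$$y_n\rightharpoonup z,\qquad x_n\rightharpoonup z,\qquad Ax_n-w_n\rightharpoonup Az,\qquad x_n-T_ix_n\to0.$$

Now (iii) gives $T_iz=z$ for every $i$, and Lemma 2.2 applied to (3.1) gives $0\in B_1z$ and $0\in B_2(Az)$. Thus $z\in\Omega$, which contradicts $\|u-z\|<d$.

**Step 3: conclusion.** Fix $\varepsilon>0$. By (3.3) and Step 2, there is $m$ such that

$$\|x_{n+1}-\bar x\|^2-\varepsilon\le(1-a_n)\big(\|x_n-\bar x\|^2-\varepsilon\big)\qquad(n\ge m).$$

Iterating gives

$$\|x_{n+1}-\bar x\|^2\le\varepsilon+\|x_m-\bar x\|^2\prod_{k=m}^n(1-a_k).$$

The product tends to $0$ because $\sum a_k=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to\bar x$. □

**Remark 3.2.** Inequality (3.2) is the usual estimate for the split step (compare [5]), with the term $\|e_n\|^2$ retained. Step 3 is the elementary argument behind Xu's lemma [7]. Since we pass to the limit directly in (3.1), we need neither a comparison of resolvents of different orders nor the demiclosedness principle for nonexpansive mappings. The variational characterization of $P_\Omega$ is not needed either. All three are used in [6].

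The same proof allows the parameters in (ii) to tend to zero, provided that they do so slowly compared with $a_n$.

**Theorem 3.3.** *Put $\mu_n=\min\{1,\beta_n\}$. Theorem 3.1 remains true if its other hypotheses are kept and* (ii) *is replaced by:*

(ii′) *for $i=1,\dots,N$, the numbers $b_{n,i}$ and $c_n$ are positive for all large $n$, and*

$$\frac{a_n}{b_{n,i}}\to0,\qquad\delta_n:=\frac{a_n}{c_n\rho_n^2\mu_n^2}\to0.$$

*Proof.* Condition (ii) was used only to deduce (3.5) from $R_n\le d^2a_n$. Since $\rho_n<2$, this inequality gives, for large $n$,

$$\|T_ix_n-x_{n+1}\|^2\le\frac{d^2a_n}{b_{n,i}},\qquad\frac{\|w_n\|^2}{\mu_n^2}\le d^2\delta_n,\qquad\frac{\|y_n-x_{n+1}\|^2+\|e_n\|^2}{\mu_n^2}\le4d^2\delta_n.$$

As $\mu_n\le1$ and $\mu_n\le\beta_n$, (3.5) follows from (ii′). □

## 4 Numerical examples

We close with two examples whose iterates can be computed exactly. In both, $N=1$ and $\beta_n=1$.

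**Example 4.1.** Take $H_1=\mathbb R^2$, $H_2=\mathbb R$ and

$$A(s,t)=s,\qquad B_1(s,t)=(s,0),\qquad B_2r=r,\qquad T_1(s,t)=(-s,t).$$

Then $\Omega=\{0\}\times\mathbb R$. The parameters $\rho_n=\frac23$, $a_n=\frac1{n+1}$ and $b_{n,1}=c_n=\frac n{2(n+1)}$ satisfy the hypotheses of Theorem 3.1. Writing $x_n=(s_n,t_n)$, the algorithm becomes $(n+1)x_{n+1}=u+n(-s_n/3,\,t_n)$. For $u=(4,1)$ and $x_1=(0,0)$, induction gives

$$x_n=\Big(\tfrac3n\big(1-(-\tfrac13)^{n-1}\big),\ 1-\tfrac1n\Big)\to(0,1)=P_\Omega u.$$

Table 1: Iterates of Example 4.1, rounded to four decimals

| $n$ | $x_n$ | $\Vert x_n-P_\Omega u\Vert$ |
|---|---|---|
| 2 | (2.0000, 0.5000) | 2.0616 |
| 3 | (0.8889, 0.6667) | 0.9493 |
| 10 | (0.3000, 0.9000) | 0.3162 |
| 100 | (0.0300, 0.9900) | 0.0316 |

**Example 4.2.** In Theorem 3.3, the condition $a_n/b_{n,i}\to0$ cannot be weakened to boundedness of this ratio. Take $H_1=H_2=\mathbb R$, $A=I$ and $B_1=B_2=T_1=0$, so that $\Omega=\{0\}$. With $\rho_n=\frac12$, $a_n=b_{n,1}=\frac1{n+2}$ and $c_n=1-2a_n$, all the other hypotheses hold. For $u=1$ the algorithm reads $x_{n+1}=a_n+(1-2a_n)x_n$. Starting from $x_1=\frac12$, it gives $x_n=\frac12$ for every $n$.
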